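# How Large Must a Significant Component Be? Sharp Limits for Sparse Signal Recovery With Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai and Wang (2011) showed that orthogonal matching pursuit (OMP) finds the large components of a $k$-sparse signal in $\mathbb R^p$ even when the other nonzero components are arbitrarily small. Their threshold for "large" is $\sqrt k$ times their threshold for exact support recovery. For Gaussian noise of known level $\sigma$, known $k\ge4$ and $p\ge k^3$, we determine up to absolute constants the smallest worst-case threshold at which any procedure can select all large components and no zero component. Under the Exact Recovery Condition with margin at least $\rho$ and minimum eigenvalue at least $\phi$, where $\rho,\phi\le1/2$, the threshold is $\sigma\sqrt{k\log p/(\rho\phi)}$. Thus no procedure can remove the factor $\sqrt k$. Under mutual incoherence $\mu<1/(2k-1)$, the threshold is $\sigma\sqrt{\log p}\,(1+1/\sqrt{k\delta})$, where $\delta=1-(2k-1)\mu$. In particular, every design with $\mu\le1/(2k)$ admits the same rate as an orthogonal design. The procedures that attain these limits use exhaustive search.**

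***Index Terms*—Exact Recovery Condition, minimax lower bound, mutual incoherence, orthogonal matching pursuit (OMP), support recovery, variable selection.**

## I. Introduction

A sparse signal often has a few components that matter and others that are too small to be detected. We study how well the former can be identified in the model

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n). \tag{1}$$

The known matrix $X\in\mathbb R^{n\times p}$ has columns $X_1,\dots,X_p$ of unit length, and the support $T$ of $\beta$ has at most $k$ elements. Both $k$ and $\sigma$ are known. Write

$$\tau=\sigma\sqrt{\log p},\qquad S(L)=\{i:|\beta_i|\ge L\}.$$

We say that an estimated set $\hat T$ *selects at level $L$* if

$$S(L)\subseteq\hat T\subseteq T. \tag{2}$$

No lower bound is imposed on the nonzero coefficients outside $S(L)$.

Two conditions on $X$ are standard. The *Mutual Incoherence Property* (MIP) of Donoho and Huo (2001) concerns $\mu=\max_{i\ne j}|X_i'X_j|$. We use it in the form

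$$\delta:=1-(2k-1)\mu>0.$$

For the second condition, let $X(A)$ be the submatrix with columns in $A$. When it has full column rank, put

$$M(A)=\max_{j\notin A}\|(X(A)'X(A))^{-1}X(A)'X_j\|_1,$$

with $M(\emptyset)=0$. The *Exact Recovery Condition* (ERC) of Tropp (2004) is $M:=M(T)<1$, and it is implied by the MIP. Let $\lambda_{\min}$ be the smallest eigenvalue of $X(T)'X(T)$. We denote by $\mathcal B_X(k,\rho,\phi)$ the set of $k$-sparse signals with $M\le1-\rho$ and $\lambda_{\min}\ge\phi$.

Cai and Wang (2011) proved that, under the MIP, OMP recovers $T$ when all nonzero coefficients exceed a multiple of $\tau/\delta$. Their guarantees weaken when small coefficients are present. The variables in $S(L)$ are selected before any incorrect variable for $L$ of order $\sqrt k\,\tau/\delta$, and (2) holds for $L$ of order $k^{3/2}\tau/\delta$. Their analysis also applies under the ERC, where $\rho\phi$ plays the part of $\delta$.

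This raises two questions. Do small coefficients really make the large ones harder to find? And how fast must the threshold grow as the margin $\delta$ or $\rho$ tends to zero? We answer both for arbitrary procedures. The table gives the orders of magnitude for $k\ge4$, $p\ge k^3$ and $\rho,\phi\le1/2$.

| Condition | Best earlier level for (2) known to us | Optimal level (this paper) |
|---|---|---|
| ERC | $\tau\sqrt k/(\rho\phi)$ | $\tau\sqrt{k/(\rho\phi)}$ |
| MIP | $\tau/\delta$ | $\tau(1+1/\sqrt{k\delta})$ |

Although the analysis of OMP is essentially the same under the two conditions, their statistical limits are very different. Under the ERC with fixed $\rho$ and $\phi$, coefficients of order $\tau$ suffice for exact support recovery. Yet a coefficient of order $\sqrt k\,\tau$ can be hidden from every procedure by small ones, in a design with only $O(k\log p)$ rows.

Under the MIP, small coefficients cost only a constant factor. The margin is also harmless until it falls below $1/k$. At $\mu=1/(2k)$ the optimal level is smaller than the earlier one by a factor of order $k$.

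Section II describes the procedures that attain these levels, and Section III states the lower and upper bounds. Earlier work is discussed in Section IV. Section V explains the geometry behind the results, and Section VI contains the proofs.

## II. The Selection Procedures

Let $P_A$ be the orthogonal projection onto the column space of $X(A)$. The first procedure keeps only the variables on which all plausible supports agree.

**Procedure 1 (for the ERC).**

- Step 1: List the sets $A$ with $|A|\le k$ for which $X(A)$ has full column rank and $M(A)\le1$.
- Step 2: Retain $A$ if $\|(P_{A\cup B}-P_A)y\|_2\le4\sqrt k\,\tau$ for all $B$ with $|B|\le k$.
- Step 3: Return the intersection $\hat T$ of the retained sets. If no set is retained, return $\emptyset$.

This procedure does not use the unknown quantities $M$ and $\lambda_{\min}$.

The second procedure tests the residual against single columns and also against signed sums of $2k$ columns. For $|A|=k$, define

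$$\mathcal Z(A)=\{z\in\{0,\pm1\}^p:\ |\mathrm{supp}(z)|=2k,\ A\subseteq\mathrm{supp}(z)\}.$$

Also put

$$\Lambda=\tau\Big(1+\frac1{\sqrt{k\delta}}\Big).$$

**Procedure 2 (for the MIP).**

- Step 1: Find a set $A$ of size $k$ and a vector $b$ supported in $A$ such that
$$\|X'(y-Xb)\|_\infty\le2\tau \tag{3}$$
and
$$|(Xz)'(y-Xb)|\le8\tau\big(\|Xz\|_2+\|Xz\|_2^2\big)\quad\text{for all }z\in\mathcal Z(A). \tag{4}$$
- Step 2: Let $\hat\beta$ be any such $b$, or $0$ if there is none.
- Step 3: Return $\hat T=\{i:|\hat\beta_i|>56\Lambda\}$.

Both procedures search over subsets of size of order $k$. Their purpose is to show that our lower bounds are attained.

## III. Optimal Selection Levels: Lower and Upper Bounds

The lower bounds apply to all procedures, including randomized procedures that know $X$ and all the parameters of the class.

### A. The Exact Recovery Condition

We first show that the factor $\sqrt k$ cannot be removed.

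*Theorem 1:* Suppose $k\ge4$, $p\ge k^3$ and $\rho,\phi\in(0,1/2]$. Let

$$L=\frac{\tau}{72}\sqrt{\frac{k}{\rho\phi}}.$$

There is an $n\times p$ matrix $X$ with unit columns and $n\le400k\log p$ such that every procedure $\hat T$ satisfies

$$\inf_{\beta\in\mathcal B_X(k,\rho,\phi)}P\big(S(L)\subseteq\hat T\subseteq T\big)\le4p^{-1/12}.$$

For every estimator $\hat\beta$, the same bound holds for the event $\|\hat\beta-\beta\|_\infty<L/2$.

This level has the correct order in $k$, $p$, $\rho$ and $\phi$ simultaneously.

*Theorem 2:* Suppose $p\ge3$, $\lambda_{\min}>0$ and $M<1$. With probability at least $1-1/p$, Procedure 1 selects at level

$$9\tau\sqrt{\frac{k}{(1-M)\lambda_{\min}}}.$$

No choice of stopping rule allows OMP to attain this level in general. The order $\sqrt k\,\tau/(\rho\phi)$ in the ERC form of Theorem 9 of Cai and Wang (2011) is the right one for that algorithm.

*Proposition 1:* Under the assumptions of Theorem 1, there are a $p\times p$ matrix $X$ with unit columns and a signal $\beta\in\mathcal B_X(k,\rho,\phi)$ with

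$$\|\beta\|_\infty\ge\frac{\sqrt k\,\tau}{180\rho\phi}$$

for which the first step of OMP selects an incorrect variable with probability tending to one as $p\to\infty$. The convergence is uniform in $k$, $\rho$ and $\phi$.

### B. Mutual Incoherence

Under the MIP, the factor $\sqrt k$ and most of the dependence on the margin can both be avoided.

*Theorem 3:* Suppose $p\ge\max\{2k,3\}$ and $\mu<1/(2k-1)$. For every $k$-sparse $\beta$, with probability at least $1-2/p$, Procedure 2 satisfies

$$\|\hat\beta-\beta\|_\infty\le56\Lambda\qquad\text{and}\qquad S(113\Lambda)\subseteq\hat T\subseteq T.$$

The remaining dependence on $\delta$ is necessary, even for signals with no small coefficients.

*Theorem 4:* Suppose $k\ge2$, $p\ge k^3$ and $0\le\mu<1/(2k-1)$. There is a $p\times p$ matrix with unit columns and mutual incoherence $\mu$ that has the following property. For every procedure $\hat T$, some $k$-sparse signal whose nonzero coefficients all equal $\Lambda/5$ satisfies

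$$P(\hat T=T)\le2p^{-1/6}.$$

For $k\ge2$ and $p\ge k^3$, the optimal order is therefore $\Lambda$ both for (2) and for exact support recovery.

*Remark 1:* If $\mu\le1/(2k)$, then $k\delta\ge1/2$ and $\Lambda\le(1+\sqrt2)\tau$. For a given matrix, this covers every integer $k$ allowed by the MIP except possibly the largest. Thus the worst-case threshold keeps its orthogonal-design order up to the last admissible sparsity level.

*Remark 2:* For $\delta\le1/2$, Theorem 4 also holds for a matrix with $O(k^2\delta^{-2}\log p)$ rows and mutual incoherence at most $\mu$, with $\Lambda/9$ in place of $\Lambda/5$. This is proved with the theorem.

## IV. Discussions

We first compare the results under the ERC with earlier ones. Tropp (2006) and Wainwright (2009) give guarantees of the form (2) for the Lasso. Their level has order $\tau\|(X(T)'X(T))^{-1}\|_{\infty\to\infty}/(1-M)$, which is at most $\sqrt k\,\tau/(\rho\phi)$. Zhang (2009) and Cai and Wang (2011) give related guarantees for OMP. These results concern particular algorithms and leave open whether $\sqrt k$ is intrinsic. Theorem 1 shows that it is.

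Chen, Li, Tian and Zhu (2026) recently showed that $O(k\log p)$ measurements suffice for the optimal sup-norm error when a Gaussian design is drawn independently of the signal and the noise. They also showed that order $k^2$ measurements are needed when both may depend on the design. Their lower bound chooses the noise adversarially. In Theorem 1 the noise is white Gaussian, and every competing signal satisfies the ERC.

The idea of masking one coefficient by many undetectable ones appears in the lower bounds for confidence intervals of Cai and Guo (2017), where the design is random with unknown covariance. Our second-moment calculation is a version of the soft-covering argument that goes back to Wyner (1975). The new ingredient is a single known design in which the masking is compatible with the ERC and gives the optimal dependence on $\rho$ and $\phi$.

Under incoherence conditions, it was already known that OMP does not need the factor $\sqrt k$; see Tropp, Gilbert and Strauss (2006). Theorem 1.2 of Makurin, Malykhin, Ryutin and Temlyakov (2026), with the support taken as the subdictionary, gives (2) at a level of order $\tau/\delta$ throughout the MIP range. For exact recovery, Ben-Haim, Eldar and Elad (2010) obtained the same order. Amiraz, Krauthgamer and Nadler (2019) sharpened their condition and showed that it is nearly tight for OMP over a wide range of parameters. Lounici (2008) obtained sup-norm error of order $\tau$ for the Dantzig selector when $k\mu$ is at most a constant smaller than $1/3$.

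Theorems 3 and 4 give the optimal order over all procedures, up to the boundary $\mu=1/(2k-1)$ at which identifiability can fail (Cai, Wang and Xu, 2010). Constraint (3) is that of the Dantzig selector of Candes and Tao (2007), and the improvement comes from (4). The matrix in Theorem 4 is a many-group version of the example of Cai, Wang and Xu (2010). Lemma 4 below is related in spirit to the list-size bounds of Abo Khamis, Gilbert, Ngo and Rudra (2014), but it places no restriction on how often a column is used.

We have not optimized the constants, and our lower bounds do not cover $p<k^3$. We also do not know whether the optimal levels can be attained in polynomial time uniformly in $\rho$, $\phi$ and $\delta$.

## V. Understanding the Two Conditions

The lemmas in this section are proved at the end of Section VI.

To see how a large coefficient can disappear under the ERC, take orthonormal vectors $Y_0,\dots,Y_m$. Use $Y_0$ as one column, called the *hub*, and the normalized vectors $Y_g+wY_0$ as further columns, called *leaves*. These columns are well conditioned when $w=1/(4\sqrt m)$. However,

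$$\sum_{g=1}^m\kappa(Y_g+wY_0)-\kappa mwY_0=\kappa\sum_{g=1}^mY_g. \tag{5}$$

The hub has a coefficient of magnitude $\kappa\sqrt m/4$, but the signal has no component in its direction. If each leaf is chosen from many candidates and is too weak to be detected, the data do not reveal which hub is present. The following standard inequality makes this argument quantitative.

*Lemma 1:* Let $f_1,\dots,f_J$ and $q>0$ be probability densities, and let $E_1,\dots,E_J$ be disjoint events. If $J^{-1}\sum_a\int f_a^2/q\le K$, then

$$\frac1J\sum_{a=1}^J\int_{E_a}f_a\le\sqrt{K/J}.$$

There is a limit to what can be hidden, because two supports that both satisfy the ERC are separated.

*Lemma 2:* Suppose $\lambda_{\min}>0$ and $M<1$. If $X(A)$ has full column rank and $M(A)\le1$, then

$$\|(I-P_A)X\beta\|_2^2\ge(1-M)\lambda_{\min}\sum_{i\in T\setminus A}\beta_i^2.$$

We now turn to the MIP. Put $G=X'X$ and $\nu=1/(2k-1)$, so that $\mu<\nu$ and $1+\nu=2k\nu$. Let $z\in\{0,\pm1\}^p$ have support $U$ of size $2k$. Define a symmetric matrix $D$, indexed by $U$, by $D_{ii}=0$ and

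$$D_{il}=\nu+z_iz_lG_{il}\in[0,2\nu]\qquad(i\ne l).$$

Expanding the square gives

$$\|Xz\|_2^2=\sum_{i,l\in U}D_{il}\ge2k\delta. \tag{6}$$

There is no cancellation in this sum. Hence $Xz$ can be short only if almost all pairs of signed columns have correlation close to $-\nu$. This has two consequences. The first is that an estimation error is exposed either by one column or by its own sign vector.

*Lemma 3:* Suppose $\mu<\nu$. Let $z$ and $U$ be as above, and let $h$ be supported in $U$ with $z_ih_i\ge0$ for all $i$. Then

$$\|h\|_\infty\le2\|Gh\|_\infty+\frac{3\,z'Gh}{\|Xz\|_2^2}.$$

The second is that very few of the vectors $Xz$ with $z\in\mathcal Z(A)$ are short.

*Lemma 4:* Suppose $\mu<\nu$, $p\ge3$ and $|A|=k$. For every integer $r\ge1$, at most $p^{30r}$ vectors $z\in\mathcal Z(A)$ satisfy $\|Xz\|_2^2\le r$.

The exponent does not depend on $k$. A plain union bound over $\mathcal Z(A)$ would allow noise of order $\sqrt k\,\tau$ in every direction $Xz/\|Xz\|_2$. By Lemma 4, the noise in the nearly degenerate directions is only of order $\tau$.

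## VI. Proofs

We repeatedly use the bound $P(|N(0,1)|>t)\le e^{-t^2/2}$. Any randomization used by a procedure is treated as a part of the observation whose law does not depend on $\beta$.

### A. Proof of Theorem 1

Set

$$m=\lfloor k/2\rfloor-1,\qquad w=\frac1{4\sqrt m},\qquad\alpha=\frac{7\rho}4,\qquad\theta=\frac{\sqrt{\log p}}3,$$

$$J=\lfloor p^{1/6}\rfloor,\qquad N=\lfloor p^{5/6}/k\rfloor,\qquad d=\lceil384\log p\rceil.$$

Then $m\ge k/5$, $w\le1/4$, $\alpha\le7/8$ and $2J(1+mN)\le kJN\le p$. Since $N\ge p^{5/6}/(2k)$, we also have

$$mp^{1/6}/N\le k^2p^{-2/3}\le1. \tag{7}$$

*Step 1: A random code.* For $1\le a\le J$, $1\le g\le m$ and $1\le j\le N$, draw vectors $\xi_{0,a}$ and $\xi_{g,a,j}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has inner product larger than $1/8$ in magnitude with probability at most $2e^{-d/128}\le2p^{-3}$. So, with probability at least $1-1/p$,

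$$|\xi'\tilde\xi|\le1/8\quad\text{for all pairs with different indices}. \tag{8}$$

Let $\psi_\xi$ be the density of $N(\theta\xi,I_d)$, and let $q=E\psi_\xi$ for a uniform $\xi\in\{\pm d^{-1/2}\}^d$. Jensen's inequality gives $q\ge e^{-\theta^2/2}\psi_0$. Thus, for each such $\xi$,

$$\int\psi_\xi^2/q\le e^{3\theta^2/2}=p^{1/6}.$$

Put $f_{g,a}=N^{-1}\sum_j\psi_{\xi_{g,a,j}}$. For independent $\xi$ and $\tilde\xi$ we have $E\int\psi_\xi\psi_{\tilde\xi}/q=1$. Hence

$$E\int f_{g,a}^2/q\le1+p^{1/6}/N.$$

Let $f_a=f_{1,a}\otimes\cdots\otimes f_{m,a}$. Independence over $g$ and (7) give $E\int f_a^2/q^{\otimes m}\le e$. By Markov's inequality, with probability at least $1/2$,

$$\frac1J\sum_a\int\frac{f_a^2}{q^{\otimes m}}\le2e. \tag{9}$$

Fix vectors for which both (8) and (9) hold.

*Step 2: The design.* Take $m+1$ mutually orthogonal copies of $\mathbb R^{d+1}$, called blocks $0,\dots,m$. Place $Y_{0,a}=(\sqrt{1-\alpha},\sqrt\alpha\,\xi_{0,a})$ in block $0$, and place $Y_{g,a,j}=(\sqrt{1-\alpha},\sqrt\alpha\,\xi_{g,a,j})$ in block $g$. By (8), two of these unit vectors in the same block have inner product in

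$$[1-9\alpha/8,\ 1-7\alpha/8]\subset(0,1). \tag{10}$$

Define hubs and leaves by

$$V_{0,a}=Y_{0,a},\qquad V_{g,a,j}=\frac{Y_{g,a,j}+wY_{0,a}}{\sqrt{1+w^2}}.$$

Let $c_\pm=(\sqrt{1-\phi},\pm\sqrt\phi)$. For every hub or leaf $V$, the matrix $X$ has the two columns $V\otimes c_+$ and $V\otimes c_-$. Bring the number of columns up to $p$ by repeating a unit vector in one additional coordinate. The number of rows is $2(m+1)(d+1)+1\le400k\log p$.

*Step 3: The supports satisfy the ERC.* Choose $a$ and $j_1,\dots,j_m$. Abbreviate $Y_0=Y_{0,a}$ and $Y_g=Y_{g,a,j_g}$, and define $V_0,\dots,V_m$ in the same way. Let $T$ index the $2(m+1)\le k$ columns $V_g\otimes c_\pm$, $0\le g\le m$.

The vectors $Y_0,\dots,Y_m$ are an orthonormal basis of the span of $V_0,\dots,V_m$. Another hub projects onto this span as $t_0V_0$, with $t_0$ in the interval (10). Another leaf with first index $g$ projects as

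$$\frac{tY_g+wt_0Y_0}{\sqrt{1+w^2}}=tV_g+\frac{w(t_0-t)}{\sqrt{1+w^2}}V_0.$$

Here $t$ lies in (10), and $t_0$ either lies in (10) or equals one. For both hubs and leaves, the $\ell_1$ norm of the coefficients is at most

$$1-\frac{7\alpha}8+\frac14\cdot\frac{9\alpha}8=1-\frac{133}{128}\rho\le1-\rho.$$

The vectors $c_+$ and $c_-$ span $\mathbb R^2$. Hence the projection of $V\otimes c_\pm$ onto the span of $X(T)$ has these same coefficients on the columns $V_g\otimes c_\pm$ of the same sign, and zero coefficients on the others. The additional columns project to zero. Therefore $M\le1-\rho$.

In the basis $Y_0,\dots,Y_m$, the matrix $(V_0,\dots,V_m)$ is a product $(I+F)\Delta$. Here $F$ has operator norm $w\sqrt m=1/4$, and $\Delta$ is diagonal with entries at least $\sqrt{16/17}$. Its Gram matrix therefore has smallest eigenvalue at least $9/17$. The Gram matrix of $c_+,c_-$ has smallest eigenvalue $2\phi$. Since $X(T)'X(T)$ is the Kronecker product of the two, $\lambda_{\min}\ge\phi$.

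*Step 4: The signals.* For $\kappa>0$, put $\gamma_0=-\kappa mw$ and $\gamma_g=\kappa\sqrt{1+w^2}$ for $g\ge1$. Give the column $V_g\otimes c_\pm$ the coefficient $\pm\gamma_g/(2\sqrt\phi)$. By (5),

$$X\beta=\kappa\sum_{g=1}^mY_g\otimes(0,1), \tag{11}$$

and the two hub coefficients have magnitude

$$\frac{\kappa\sqrt m}{8\sqrt\phi}. \tag{12}$$

Take $\kappa=\sigma\theta/\sqrt\alpha$. Then (12) equals

$$\frac\tau{24}\sqrt{\frac m{\alpha\phi}}\ge\frac\tau{24}\sqrt{\frac{4k}{35\rho\phi}}\ge L.$$

For each $a$, choose $j_1,\dots,j_m$ independently and uniformly. By (11), the $md$ coordinates of $y/\sigma$ that carry the vectors $\xi_{g,a,j_g}$ have joint density $f_a$. The other coordinates are independent of these, and their law does not depend on $a$.

Let $E_a$ be the event that $\hat T$ contains both columns of hub $a$ and no column of another hub. These events are disjoint, and selection at level $L$ implies $E_a$ when hub $a$ is the true one. By Lemma 1 and (9), the probability of success, averaged over $a,j_1,\dots,j_m$, is at most

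$$\sqrt{2e/J}\le\sqrt{4e}\,p^{-1/12}\le4p^{-1/12}.$$

Some signal in the family does no better than this average. For the last assertion, apply the same argument to $\hat T=\{i:|\hat\beta_i|\ge L/2\}$. ∎

### B. Proof of Theorem 2

We use the bound $P(\chi_r^2>r+2\sqrt{rx}+2x)\le e^{-x}$ of Laurent and Massart (2000), which implies $P(\chi_r^2>2r+3x)\le e^{-x}$. There are at most $p^{2k}$ sets $B$ with $|B|\le k$, and each $P_{T\cup B}$ has rank at most $2k$. Take $x=3k\log p$. With probability at least $1-p^{-k}$, all these sets satisfy

$$\|P_{T\cup B}\epsilon\|_2^2\le\sigma^2(4k+9k\log p)\le16k\tau^2.$$

On this event $T$ is retained, since $(P_{T\cup B}-P_T)y=(P_{T\cup B}-P_T)\epsilon$. Hence $\hat T\subseteq T$.

Let $A$ be any retained set. Its test with $B=T$ gives

$$\|(I-P_A)X\beta\|_2=\|(P_{A\cup T}-P_A)(y-\epsilon)\|_2\le8\sqrt k\,\tau.$$

By Lemma 2, $A$ contains every $i$ with $|\beta_i|>8\tau\sqrt{k/((1-M)\lambda_{\min})}$. So does the intersection of the retained sets. ∎

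### C. Proof of Proposition 1

Keep the columns $X(T)$ of one support from the proof of Theorem 1, and identify their span with a subspace of $\mathbb R^p$. Use the signal of Step 4 with $\kappa=\tau/(10\rho\sqrt\phi)$. By (12), its hub coefficients have magnitude

$$\frac{\tau\sqrt m}{80\rho\phi}\ge\frac{\tau\sqrt k}{180\rho\phi}.$$

By (11), the hub columns are orthogonal to $X\beta$. The leaf columns have inner products $\pm H$ with it, where $H=\kappa\sqrt{\phi/(1+w^2)}$. Note that $\rho H\le\tau/10$.

Let $x=(V_1\otimes c_+-V_1\otimes c_-)/2$, so that $\|x\|_2^2=\phi$ and $x'X\beta=H$. Define the remaining columns by

$$X_j=(1-\rho)x+s\,u_j,\qquad s=\sqrt{1-(1-\rho)^2\phi}\ge1/\sqrt2,$$

where the $u_j$ are orthonormal and orthogonal to $X(T)$. Then $M=1-\rho$.

Since $|T|\le p^{1/3}$, the following three events have probabilities tending uniformly to one:

$$\max_{i\in T}|X_i'\epsilon|\le0.85\tau,\qquad|x'\epsilon|\le0.01\tau,\qquad\max_{j\notin T}u_j'\epsilon\ge0.98\sqrt2\,\tau.$$

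The first fails with probability at most $p^{1/3-0.36}$. The third concerns the maximum of at least $p/2$ independent $N(0,\sigma^2)$ variables. On their intersection,

$$\max_{j\notin T}X_j'y\ge H+0.87\tau>\max_{i\in T}|X_i'y|.$$

The first step of OMP maximizes $|X_j'y|$, so it selects an incorrect variable. ∎

### D. Proof of Theorem 3

Fix a set $T_0\supseteq T$ of size $k$. We first show that $(T_0,\beta)$ satisfies (3) and (4) with probability at least $1-2/p$.

Constraint (3) fails with probability at most $p\cdot p^{-2}$. For $z\in\mathcal Z(T_0)$, let $r=\lceil\|Xz\|_2^2\rceil$, which is at least one by (6). Since $\sqrt r\le1+\|Xz\|_2$, constraint (4) fails at $z$ with probability at most

$$P\big(|(Xz)'\epsilon|>8\tau\sqrt r\,\|Xz\|_2\big)\le p^{-32r}.$$

By Lemma 4, the sum of these probabilities is at most $\sum_{r\ge1}p^{-2r}\le1/p$.

Suppose now that $(T_0,\beta)$ is feasible. Let $(A,b)$ be any feasible pair and put $h=b-\beta$. Choose $U\supseteq A\cup T_0$ of size $2k$, and choose signs $z_i$ on $U$ with $z_ih_i\ge0$. Then $z$ belongs to both $\mathcal Z(A)$ and $\mathcal Z(T_0)$. Subtracting the two residuals gives

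$$\|Gh\|_\infty\le4\tau,\qquad z'Gh\le16\tau\big(\|Xz\|_2+\|Xz\|_2^2\big).$$

Lemma 3 and (6) now yield

$$\|h\|_\infty\le8\tau+48\tau\Big(1+\frac1{\sqrt{2k\delta}}\Big)\le56\Lambda.$$

Thresholding at $56\Lambda$ therefore removes every zero component and keeps every member of $S(113\Lambda)$. ∎

### E. Proof of Theorem 4 and Remark 2

Form $J=\lfloor p/k\rfloor\ge p^{2/3}/2$ disjoint groups of $k$ indices, and let $\mathbf 1_a$ be the indicator of group $a$. On these $kJ$ indices, set

$$G=(1+\mu)I-2\mu\sum_a\mathbf 1_a\mathbf 1_a'+\mu\mathbf 1\mathbf 1'.$$

The diagonal entries are one. The other entries are $-\mu$ within groups and $\mu$ between groups. The sum of the first two terms has eigenvalues $\delta$ and $1+\mu$, so $G$ is positive definite. Extend $G$ by an identity block to size $p$, and let $X=G^{1/2}$. For $a\ne b$,

$$\|X(\mathbf 1_a-\mathbf 1_b)\|_2^2=2k(1+\mu)-4\mu k^2=2k\delta.$$

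Put $L=\Lambda/5$. If $k\delta\le1$, use the signals $\beta^a=L\mathbf 1_a$, and note that $L\le2\tau/(5\sqrt{k\delta})$. If $k\delta>1$, let $\beta^a$ have a single entry $L$, located in group $a$, and note that $L\le2\tau/5$. In both cases,

$$\|X(\beta^a-\beta^1)\|_2^2\le8\tau^2/25\le\tau^2/3.$$

The corresponding densities of $y$ satisfy

$$\int f_a^2/f_1=\exp\big(\|X(\beta^a-\beta^1)\|_2^2/\sigma^2\big)\le p^{1/3}.$$

Apply Lemma 1 with $q=f_1$ and $E_a=\{\hat T=\mathrm{supp}(\beta^a)\}$. The average probability of success is at most $\sqrt{p^{1/3}/J}\le2p^{-1/6}$. This proves the theorem.

For Remark 2, let $\eta=\delta/(2k-1)$. Start from the design above with incoherence $\mu-\eta\ge0$, whose margin is $2\delta$. By the lemma of Johnson and Lindenstrauss (1984), followed by normalization, its columns can be replaced by unit vectors in dimension $O(\eta^{-2}\log p)$ with all inner products changed by at most $\eta$. The new incoherence is at most $\mu$, and

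$$\|X(\mathbf 1_a-\mathbf 1_b)\|_2^2\le4k\delta+2k(2k-1)\eta=6k\delta.$$

Two single columns have squared distance at most $4$. With $L=\Lambda/9$, all squared distances between the means are at most $24\tau^2/81\le\tau^2/3$, and the same argument applies. ∎

### F. Proofs of the Technical Lemmas

*Proof of Lemma 1:* Two applications of the Cauchy–Schwarz inequality give

$$\sum_a\int_{E_a}f_a\le\Big(\sum_a\int_{E_a}q\Big)^{1/2}\Big(\sum_a\int\frac{f_a^2}q\Big)^{1/2}\le\sqrt{JK}.\qquad∎$$

*Proof of Lemma 2:* We may assume that $T\setminus A$ is nonempty. Let $b$ be the restriction of $\beta$ to this set, and put

$$Q=(I-P_{T\cap A})X(T\setminus A),\qquad W=(I-P_{T\cap A})X(A\setminus T).$$

Let $\Pi$ be the projection onto the column space of $W$. Then $(I-P_A)X\beta=(I-\Pi)Qb$. Also,

$$\|Qb\|_2^2=\min_c\|X(T\setminus A)b+X(T\cap A)c\|_2^2\ge\lambda_{\min}\|b\|_2^2.$$

This proves the lemma if $A\subseteq T$.

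Otherwise, both $Q$ and $W$ have full column rank. Define

$$K_1=(Q'Q)^{-1}Q'W,\qquad K_2=(W'W)^{-1}W'Q.$$

For $j\in A\setminus T$, write $X_j=X(T\cap A)c+X(T\setminus A)v+u$, with $u$ orthogonal to $X(T)$. The corresponding column of $W$ is $Qv+u$, so that of $K_1$ is $v$. Thus every column of $K_1$ has $\ell_1$ norm at most $M$. In the same way, every column of $K_2$ has $\ell_1$ norm at most $M(A)\le1$. It follows that the spectral radius of $K_1K_2$ is at most $M$.

With $R=Q'Q$, we have

$$R^{-1/2}Q'\Pi QR^{-1/2}=R^{1/2}K_1K_2R^{-1/2}.$$

The left side is symmetric, and the right side is similar to $K_1K_2$. Hence $\|\Pi Qb\|_2^2\le M\|Qb\|_2^2$, and

$$\|(I-\Pi)Qb\|_2^2\ge(1-M)\lambda_{\min}\|b\|_2^2.\qquad∎$$

*Proof of Lemma 3:* After changing the signs of columns, we may assume that $z=\mathbf 1$ and $h\ge0$ on $U$. Restricted to $U$,

$$G=2k\nu I-\nu\mathbf 1\mathbf 1'+D.$$

Let $\omega_i=\sum_lD_{il}$, so that $0\le\omega_i\le2\nu(2k-1)=2$. By the symmetry of $D$,

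$$\|Xz\|_2^2=\sum_i\omega_i,\qquad z'Gh=\sum_i\omega_ih_i=\sum_i(Dh)_i.$$

Put $H=\|h\|_\infty$, $\zeta=\|Gh\|_\infty$ and $\bar h=\sum_ih_i/(2k)$. For $i\in U$,

$$(Gh)_i=2k\nu(h_i-\bar h)+(Dh)_i,\qquad(Dh)_i\ge0.$$

At an index with $h_i=H$, this gives $2k\nu(H-\bar h)\le\zeta$. Since $2k\nu\ge1$, every $i\in U$ then satisfies

$$(Dh)_i\ge2k\nu(\bar h-h_i)-\zeta\ge H-h_i-2\zeta.$$

Consequently,

$$2(Dh)_i\ge\omega_i(Dh)_i\ge\omega_i(H-2\zeta)-\omega_ih_i.$$

Summing over $i$ gives $3z'Gh\ge(H-2\zeta)\|Xz\|_2^2$. ∎

*Proof of Lemma 4:* We regard a vector with entries in $\{0,\pm1\}$ as a set of signed indices. If $4r>k$, then $|\mathcal Z(A)|\le(2p)^{2k}\le p^{16r}$. Assume from now on that $4r\le k$.

Write each $z$ to be counted as $s+t$, where $s$ has support $A$ and $t$ consists of $k$ signed indices outside $A$. We shall describe $z$ by a short list of signed indices.

By (6), some $i\in A$ has $\sum_lD_{il}\le r/k$. Every $l\ne i$ in $A$ with $z_iz_lG_{il}\ge0$ contributes at least $\nu$ to this sum. So there are at most $r/(k\nu)<2r$ such indices. For all other $l\ne i$ in $A$, we have $z_l=-z_i\,\mathrm{sign}(G_{il})$. Hence $s$ is determined by a list of at most $2r+1$ signed indices, beginning with $i$.

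Now fix $s$, and suppose that both $s+t$ and $s+\tilde t$ are to be counted. Let $o$ be the number of signed indices common to $t$ and $\tilde t$, and put $u=t-\tilde t$. Then $\|Xu\|_2\le2\sqrt r$ and $\|u\|_2^2\ge\|u\|_1=2(k-o)$. Therefore

$$4r\ge\|Xu\|_2^2\ge(1+\nu)\|u\|_2^2-\nu\|u\|_1^2\ge4\nu\,o(k-o).$$

Since $\nu>1/(2k)$ and $\max\{o,k-o\}\ge k/2$, it follows that

$$\min\{o,k-o\}<4r.$$

In particular, if $t$ and $\tilde t$ share $4r$ signed indices, then each has fewer than $4r$ signed indices that the other lacks.

For each set of $4r$ signed indices contained in some admissible $t$, fix one admissible representative containing it. Any admissible $t$ is determined by $4r$ of its signed indices, together with fewer than $4r$ deletions from the corresponding representative and fewer than $4r$ insertions.

Pad all these lists with blanks to fixed lengths. Then $z$ is determined by $(2r+1)+12r\le15r$ symbols from an alphabet of size $2p+1\le p^2$. There are at most $p^{30r}$ such descriptions. ∎
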